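# Optimal rates for additive models with nonignorable missing responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

With responses missing at random, the components of an additive model can be estimated at the univariate rate. We determine when this remains true under sample selection, where missingness depends on the regression error and no covariate is excluded from the regression. The components have Hölder smoothness $s>1/2$, the response probability is an unknown $\beta$-Hölder function of $d\ge2$ covariates, and the selection bias is an unknown, sufficiently smooth function of that probability. Assume that the response probability is nondegenerate and satisfies a quantitative identification condition, and that the design density is bounded away from zero and infinity. If this density is known or $2\beta$-Hölder, the minimax $L^2$ rate is $n^{-\kappa}$, where
$$\kappa=\min\Big\{\frac{s}{2s+1},\ \frac{4\beta}{4\beta+d+\min(1,2\beta/s)}\Big\}.$$
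For linear components, root-$n$ estimation is possible if and only if $\beta\ge d/4$, and this requires no smoothness of the design density. The lower bounds hold even if the joint law of the error and the latent selection variable is known.

**KEYWORDS** Additive models; Generated regressors; Minimax rates; Missing not at random; Sample selection

**MATHEMATICS SUBJECT CLASSIFICATION** 62G08; 62G20; 62D10

## 1. Introduction

Additive models are a standard remedy for the curse of dimensionality. They specify that
$$y_i=\mu+g(\mathbf x_i)+\epsilon_i,\qquad g(\mathbf x)=\sum_{\alpha=1}^d g_\alpha(x_\alpha),\qquad 1\le i\le n. \tag{1}$$
Components of smoothness $s$ can then be estimated at the univariate rate $n^{-s/(2s+1)}$ in any fixed dimension (Stone, 1985).

Suppose that $y_i$ is recorded only when an indicator $\delta_i$ equals one, which happens with probability $p(\mathbf x_i)$. Boente and Martínez (2016) adapted marginal integration to this situation. They proved consistency when responses are missing at random (MAR), and expected the rates to be those for complete data. Under MAR and positivity the univariate rate is indeed available, because the complete cases again follow an additive model. In many studies, however, the unobserved factors that drive the response also affect whether it is recorded. We ask whether additivity still removes the curse of dimensionality in that case.

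The classical description of such missingness is the selection model of Heckman (1979). In its nonparametric form, $\delta=1\{U\le p(\mathbf X)\}$, where $U$ is uniform, $(\epsilon,U)$ is independent of $\mathbf X$, and $\epsilon$ may depend on $U$. It follows that
$$\mathbb E(Y\mid \mathbf X=\mathbf x,\delta=1)=g(\mathbf x)+\lambda(p(\mathbf x)), \tag{2}$$
with $\lambda(z)=\mu+\mathbb E(\epsilon\mid U\le z)$. Under MAR, $\lambda$ is constant. Otherwise the unknown $d$-variate function $p$ enters the regression.

Ahn and Powell (1993) studied (2) for linear $g$. Das et al. (2003) gave series estimators for nonparametric $g$. Their error bound contains the error in estimating $p$, so for $\beta$-Hölder $p$ it gives the univariate rate only if $\beta\ge ds$. Escanciano et al. (2016), Pan and Zhang (2024) and Kim and Lee (2025) showed that nonlinearity of $p$ can replace an excluded covariate. The last two papers obtain root-$n$ estimators of a linear $g$, with remainders that are quadratic in the error for $p$. The resulting requirement, an error $o_P(n^{-1/4})$, means $\beta>d/2$ on Hölder balls. Mammen et al. (2012) and Wu et al. (2026) give refined upper bounds for regression on estimated covariates, and the latter raise the question of minimax lower bounds. Song (2026) obtains minimax results in the Gaussian probit selection model.

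The purpose of this paper is to find the minimax rate for $g$ in (2). We assume that $s>1/2$, that $\lambda$ is sufficiently smooth, that $p$ is nondegenerate and identifies $g$ stably, and that the design density is bounded away from zero and infinity. For a known or $2\beta$-Hölder design density, the rate is $n^{-\kappa}$, with no logarithmic factor, where
$$\kappa=\min\Big\{\frac{s}{2s+1},\ \frac{4\beta}{4\beta+d+\theta}\Big\},\qquad \theta=\min\Big(1,\frac{2\beta}{s}\Big). \tag{3}$$
For example, if $s=\beta=2$, the rate $n^{-2/5}$ is attainable exactly when $d\le 11$. For linear $g$ the root-$n$ threshold is $\beta=d/4$, even without smoothness of the design density.

Several of our tools have precedents. Expansions of nonlinear functionals, and the threshold $d/4$, go back to Bickel and Ritov (1988), Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Robins et al. (2008, 2009) developed them, with mixture lower bounds, for missing data. Estimating products from independent subsamples follows Newey and Robins (2018). For $2\beta\le s$, the second exponent in (3) has the form found by Kennedy et al. (2024) for conditional treatment effects.

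Three further ideas are needed here. The function $\lambda$ to be expanded is itself unknown, so the correction is built into a minimum distance criterion. For $2\beta>s$, different frequencies of $g$ are corrected at different resolutions. Finally, the lower bound uses an error law that solves a heat equation, so that fluctuations of $p$ imitate a shift of the whole response distribution.

Section 2 discusses identification and defines the estimators. Section 3 states the assumptions and the rates. The proofs are in the Appendix.

## 2. The estimators

We observe $n$ independent copies of $(\mathbf X,\delta,\delta Y)$. The vector $\mathbf X$ has density $f$ on $\mathcal C=[0,1]^d$, $d\ge2$, and $p(\mathbf x)=P(\delta=1\mid\mathbf X=\mathbf x)$. The estimators use only (2), not the latent variable representation.

We write $\|\cdot\|$ for the Lebesgue $L^2$ norm and normalize the components by $\int g_\alpha=0$. The intercept is part of $\lambda$. Let $\mathcal G$ be the space of square integrable additive functions with this normalization. The symbol $s=\infty$ stands for the linear model. In that case $\mathcal G$ consists of the centered linear functions, $s/(2s+1)=1/2$ and $\theta=0$.

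### 2.1. Identification

Equation (2) determines $g$ unless some transformation of $p$ is a nonzero element of $\mathcal G$. For estimation we need a quantitative version: for some $c>0$,
$$\|G+\varphi(p)\|\ge c\,\|G\|\quad\text{for all }G\in\mathcal G\text{ and all measurable }\varphi. \tag{4}$$
For regular $p$, identification already implies (4).

**Proposition 2.1.1.** *Let $\mathcal G$ be the additive space. Let $p$ be continuously differentiable on $\mathcal C$ and nonconstant on every section $\{x_\alpha=t\}$.*

*(a) If $G+\varphi(p)=0$ a.e., with $G\in\mathcal G$, forces $G=0$, then (4) holds.*

*(b) This is the case if $p$ is real analytic on a neighborhood of $\mathcal C$ and, at some point of $\mathcal C$, $\partial_1p\,\partial_2p\neq0$ and $\partial_1\partial_2\log|\partial_1p/\partial_2p|\ne0$.*

The expression in (b) is the curvature of web geometry (Blaschke and Bol, 1938). It vanishes for a logistic or probit model with an additive index, and then $g$ is not identified.

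### 2.2. A minimum distance proposal

The constants $c_0,L,\gamma$ are those of Sec. 3.1, and $\tau=\tau_n$ is the target rate specified in Sec. 3.2. Split the sample into groups $S_0,\dots,S_4$ of size $n_0=\lfloor n/5\rfloor$.

From $S_0$, compute $\widehat p$ with $\|\widehat p\|_{C^\beta}\le L$ and $c_0\le\widehat p\le1$ such that, with probability tending to one uniformly over the model,
$$\|\widehat p-p\|_\infty\le\rho:=n^{-\beta/(2\beta+d)}\log n. \tag{5}$$
For instance, fit polynomials by least squares on cubes of side about $n^{-1/(2\beta+d)}$, and take a nearest function in sup norm that satisfies the constraints. Bernstein's inequality and a union bound give (5); see Stone (1982).

Let $K$ be a power of two of order $\tau^{-1/s}$, and let $J=\lceil\tau^{-1/\gamma}\rceil$. Denote by $\mathcal G_k\subset\mathcal G$ the functions whose components are piecewise polynomials of degree at most $\lceil s\rceil+4\lceil\beta\rceil$ on $k$ equal intervals. For $s=\infty$, take $K=1$ and $\mathcal G_1=\mathcal G$. Put
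$$\mathcal P=\{P(\widehat p):P\text{ a polynomial of degree}\le J\},\qquad V=\mathcal G_K+\mathcal P .$$

A candidate for $(g,\lambda)$ is a pair $(G,l)$ with $G\in\mathcal G_K$ and $\|l\|_{C^\gamma}\le L$. Write $F(z)=z\,l(z)$, $F_j(\mathbf x)=F^{(j)}(\widehat p(\mathbf x))/j!$ and $e=p-\widehat p$. Given $S_0$, (2) and Taylor's formula yield
$$\mathbb E\{\delta(Y-G(\mathbf X))\mid\mathbf X=\cdot\,\}-\sum_{j=0}^3F_je^j=p\,\{g-G+(\lambda-l)(p)\}+O(\rho^4). \tag{6}$$
The left side, without the terms $j=2,3$, is estimated by the residuals
$$r_i=\delta_i\{y_i-G(\mathbf x_i)\}-F_0(\mathbf x_i)-F_1(\mathbf x_i)\{\delta_i-\widehat p(\mathbf x_i)\}.$$

Sections 2.3 and 2.4 estimate the two remaining terms in different ways. Each defines a measure $\nu$ and a linear functional $\Psi(\cdot\,;G,l)$ on $V$. Let $W$ be the orthogonal complement of $\mathcal P$ in $V\subset L^2(\nu)$. For a subspace $S\subset V$, put
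$$|\Psi(G,l)|_S=\sup\{\Psi(v;G,l):v\in S,\ \|v\|_\nu\le1\}.$$
The estimator solves two convex problems, each to within $1/n$.

1. Let $(\widetilde g,\widetilde\lambda)$ minimize $|\Psi(G,l)|_V$ over all candidates.
2. Let $\widehat g$ minimize $|\Psi(G,\widetilde\lambda)|_W$ over $G\in\mathcal G_K$.

The components $\widehat g_\alpha$ are the marginal integrals of $\widehat g$.

### 2.3. Known or smooth design density

Here $\nu$ is Lebesgue measure. If $f$ is known, put $\widehat f=f$. If it is $2\beta$-Hölder, let $\widehat f$ be a piecewise polynomial projection estimator computed from $S_0$ and truncated to $[c_0,L]$. As for (5), with probability tending to one,
$$\|\widehat f-f\|_\infty\le\rho_f:=n^{-2\beta/(4\beta+d)}\log n. \tag{7}$$

All bandwidths are rounded down to powers of $1/2$. Let $h_0=n^{-1/d}$ and $h=\min(h_0,\tau^{1/(2\beta)})$. Let $\mathcal K_t$ be the $L^2$ projection kernel onto piecewise polynomials of degree less than $\beta$ on the dyadic cubes of side $t$. For $j=1,2,3$, define
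$$E_j(w)=\frac1{n_0}\sum_{i\in S_j}\frac{w(\mathbf x_i)\{\delta_i-\widehat p(\mathbf x_i)\}}{\widehat f(\mathbf x_i)},\qquad Z_{j,t}(\mathbf x)=E_j(\mathcal K_t(\mathbf x,\cdot)).$$
For $h\le t\le h_0$ and $t'=(h_0t)^{1/2}$, we estimate $\int we^2$ and $\int we^3$ by
$$Q_{2,t}(w)=2E_1(wZ_{2,t})-\int wZ_{1,t}Z_{2,t},$$
$$Q_{3,t}(w)=3E_1(wZ_{2,t'}Z_{3,t'})-2\int wZ_{1,t'}Z_{2,t'}Z_{3,t'}.$$
Put
$$\Psi_t(v)=\frac1{n_0}\sum_{i\in S_1}\frac{v(\mathbf x_i)\,r_i}{\widehat p(\mathbf x_i)\widehat f(\mathbf x_i)}-Q_{2,t}(vF_2/\widehat p)-Q_{3,t}(vF_3/\widehat p).$$

Let $K_0=\min(K,1/h)$. Decompose $v\in V$ as $v=v_{\mathcal P}+v_0+\sum_kv_k$. Here $v_{\mathcal P}\in\mathcal P$, $v_0\in\mathcal G_{K_0}$, $v_k\in\mathcal G_k\ominus\mathcal G_{k/2}$, and $k$ runs over the powers of two in $(K_0,K]$. By Lemma A.1 the decomposition is unique with probability tending to one; if it is not, set $\widehat g=0$. Define
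$$\Psi(v;G,l)=\Psi_h(v_{\mathcal P}+v_0)+\sum_k\Psi_{t_k}(v_k),\qquad t_k=\min\{h_0,\ h(kh)^{3/4}\}. \tag{8}$$
Thus higher frequencies of $g$ receive coarser, less variable corrections.

### 2.4. Arbitrary design density

Fix disjoint small cubes $A_1,\dots,A_D\subset\mathcal C$ with the following property. Any choice of one point in each determines a unique interpolating polynomial of degree less than $\beta$, and the Lagrange polynomials are uniformly bounded on $\mathcal C$. Small neighborhoods of any interior unisolvent set will do.

Partition $\mathcal C$ into cubes $Q$ of side $h_0$. Call $Q$ *full* if it contains exactly one design point of $S_1$, and each of $S_2,S_3,S_4$ has a point in every copy of $A_1,\dots,A_D$ rescaled to $Q$. Index the observation from $S_1$ by $Q$.

In a full cube, put $Z_1=\delta_Q-\widehat p(\mathbf x_Q)$. For $j=2,3,4$, interpolate the indicators $\delta_i$ at the first point of $S_j$ in each small cube. Let $Z_j$ be the value of this interpolant at $\mathbf x_Q$, minus $\widehat p(\mathbf x_Q)$. Define
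$$T_{2,Q}=Z_1(Z_2+Z_3)-Z_2Z_3,\qquad T_{3,Q}=Z_1(Z_2Z_3+Z_2Z_4+Z_3Z_4)-2Z_2Z_3Z_4 .$$
Let $\nu$ put mass $1/n$ at $\mathbf x_Q$ for each full cube, and set
$$\Psi(v;G,l)=\frac1n\sum_{Q\text{ full}}\frac{v(\mathbf x_Q)}{\widehat p(\mathbf x_Q)}\{r_Q-F_2(\mathbf x_Q)T_{2,Q}-F_3(\mathbf x_Q)T_{3,Q}\}. \tag{9}$$

## 3. Optimal rates

### 3.1. Assumptions and notation

The norm $\|\cdot\|_{C^b}$ controls the derivatives of order less than $b$, and the Hölder constant of exponent $b-\lceil b\rceil+1$ of the highest of them. Fix $d\ge2$, $s\in(1/2,\infty]$, $\beta>0$ and positive constants $c_0,L$. Put $a=d/\min(\beta,1)$ and fix an integer $\gamma>4a+10$.

- **D1.** $c_0\le f\le L$ on $\mathcal C$.
- **D2.** $\|p\|_{C^\beta}\le L$, $c_0\le p\le1-c_0$ and $\max p-\min p\ge c_0$.
- **D3.** Equation (2) holds with $\|\lambda\|_{C^\gamma[0,1]}\le L$, and $\mathbb E(Y^2\mid\mathbf X,\delta=1)\le L$.
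- **D4.** Either $f$ is known, or $\|f\|_{C^{2\beta}}\le L$.
- **A1.** $g\in\mathcal G$ and $\|g_\alpha\|_{C^s}\le L$ for all $\alpha$. For $s=\infty$, the slopes are bounded by $L$.
- **A2.** Inequality (4) holds with $c=c_0$.

**Remark 3.1.** Only the values of $\lambda$ on $[c_0,1-c_0]$ matter, so **D3** covers Heckman's Gaussian errors. No density is assumed for $p(\mathbf X)$, and no smoothness is assumed for conditional expectations given $p(\mathbf X)$.

The symbols $O_P$, $o_P$, $\lesssim$ and $\asymp$ are uniform over all distributions that satisfy the assumptions in force.

### 3.2. Upper and lower bounds

**Theorem 3.2.1.** *Under **D1** to **D4**, **A1** and **A2**, the estimator based on (8), with $\tau=n^{-\kappa}$, satisfies $\max_\alpha\|\widehat g_\alpha-g_\alpha\|=O_P(n^{-\kappa})$.*

**Theorem 3.2.2.** *Under **D1** to **D3**, **A1** and **A2**, the estimator based on (9), with $\tau=\max\{n^{-s/(2s+1)},n^{-2\beta/d}\}$, satisfies $\max_\alpha\|\widehat g_\alpha-g_\alpha\|=O_P(\tau)$.*

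**Theorem 3.2.3.** *Let $c_0$ be small enough and $L$ large enough, depending on $d,s,\beta,\gamma$. There are a constant $c>0$ and a fixed law of $(\epsilon,U)$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widehat g_1}\ \sup\ P\big(\|\widehat g_1-g_1\|\ge c\,n^{-\kappa}\big)\ge\frac17 .$$
*The infimum is over all estimators. The supremum is over the models (1) that satisfy **D1** to **D4**, **A1** and **A2**, and in which $f\equiv1$, $\delta=1\{U\le p(\mathbf X)\}$, and $(\epsilon,U)$ has that law and is independent of $\mathbf X$.*

Comparing exponents gives the following result.

**Corollary 3.2.1.** *Assume **D1** to **D3**, **A1** and **A2**, with $c_0,L$ as in Theorem 3.2.3.*

*(a) Under **D4**, the minimax rate is $n^{-\kappa}$. For $s<\infty$ it equals the univariate rate if and only if*
$$\beta\ge\min\Big\{\frac{ds}{4s+2},\ \frac{(d+1)s}{4s+4}\Big\}.$$

*(b) If $d\le2s+1$, the same threshold is necessary and sufficient without **D4**.*

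*(c) In the linear model, with or without **D4**, the slopes can be estimated at the rate $n^{-1/2}$ if and only if $\beta\ge d/4$.*

**Remark 3.2.1.** Without **D4**, we do not determine the rate below the threshold, or the threshold itself when $d>2s+1$. The condition on $\gamma$ is not claimed to be minimal, and it asks for more smoothness of $\lambda$ than the root-$n$ results cited in Sec. 1. The estimators use the constants of the model. Adaptation, limit distributions and finite sample behavior are not studied.

## References

Ahn, H., Powell, J. L. (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *J. Econometrics* 58:3–29.

Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50:381–393.

Birgé, L., Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Stat.* 23:11–29.

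Blaschke, W., Bol, G. (1938). *Geometrie der Gewebe*. Berlin: Springer.

Boente, G., Martínez, A. M. (2016). Estimating additive models with missing responses. *Commun. Stat. Theory Methods* 45:413–429.

Breiman, L., Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Am. Stat. Assoc.* 80:580–598.

Das, M., Newey, W. K., Vella, F. (2003). Nonparametric estimation of sample selection models. *Rev. Econ. Stud.* 70:33–58.

Escanciano, J. C., Jacho-Chávez, D., Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. *Quant. Econ.* 7:561–589.

Heckman, J. J. (1979). Sample selection bias as a specification error. *Econometrica* 47:153–161.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Stat.* 52:793–816.

Kerkyacharian, G., Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Stat.* 24:485–507.

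Kim, D., Lee, Y. J. (2025). Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

Mammen, E., Rothe, C., Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Stat.* 40:1132–1170.

Newey, W. K., Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pan, Z., Zhang, Y. (2024). Locally robust semiparametric estimation of sample selection models without exclusion restrictions. arXiv:2412.01208.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2:335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3:1305–1321.

Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

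Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Stat.* 10:1040–1053.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Stat.* 13:689–705.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E., Xie, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.

## Appendix

**Proof of Proposition 2.1.1.** As in Breiman and Friedman (1985), the argument rests on compactness. Here compactness comes from marginal integration.

Fix $\alpha$ and $t\in[0,1]$. There are $j\ne\alpha$ and a point $\mathbf x^*$ in the relative interior of the section $\{x_\alpha=t\}$ with $\partial_jp(\mathbf x^*)\ne0$. Using $p$ as a coordinate in place of $x_j$, we find an open interval $I\ni p(\mathbf x^*)$ such that $\|\varphi\|_{L^2(I)}\le C\|\varphi(p)\|$ for all $\varphi$.

Choose a neighborhood $T$ of $t$ in $[0,1]$ and a box $B$ in the other variables, so that $p(T\times B)\subset I$ and $|\partial_jp|$ is bounded below on $T\times B$. Let $w$ be a smooth probability density with support inside $B$. Integrating $R=G+\varphi(p)$ against $w$ gives
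$$G_\alpha(x_\alpha)+c_G+\int_I\varphi(z)k(x_\alpha,z)\,dz=\int R\,w\,d\mathbf x_{\underline\alpha},\qquad x_\alpha\in T. \tag{A.1}$$
Here $\mathbf x_{\underline\alpha}$ collects the other coordinates, $|c_G|\le C\|G\|$, and $k(x_\alpha,\cdot)$ is the density of $p(x_\alpha,\cdot)$ under $w$. The kernel $k$ is bounded, so the integral operator is Hilbert–Schmidt.

(a) Suppose that $\|G_m\|=1$ and $\|G_m+\varphi_m(p)\|\to0$. By (A.1) and a finite cover of $[0,1]$, each sequence of components is relatively compact in $L^2$. Hence a subsequence of $G_m$ converges to some $G$ with $\|G\|=1$. The functions of $p$ form a closed subspace of $L^2$, so $G+\varphi(p)=0$ for some $\varphi$. This contradicts the hypothesis.

(b) Suppose that $G+\varphi(p)=0$. The kernel $k$ is now smooth, so (A.1) shows that $G$ has a smooth version. Thus $\nabla G$ is parallel to $\nabla p$ wherever $\nabla p\neq0$. If $G\ne0$, then $\nabla G\ne0$ on an open set. By analyticity this set contains a point that satisfies the two conditions in (b). Near that point $\partial_1p/\partial_2p=G_1'(x_1)/G_2'(x_2)$, so $\partial_1\partial_2\log|\partial_1p/\partial_2p|=0$, a contradiction. □

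The next two lemmas cover both constructions of $\Psi$. In both, $\tau\ge n^{-s/(2s+1)}$ and $\tau\ge n^{-4\beta/(4\beta+d)}$. Put $\eta=\rho J^{a+2}$. Since $s>1/2$ and $\gamma>4a+10$, comparing exponents gives
$$\rho^4+\rho^2\rho_f\lesssim\tau,\quad \rho h_0^\beta\lesssim h^\beta,\quad K/n\lesssim\tau^2,\quad \eta\sqrt J\to0,\quad (K+J^{2a})^2/n\to0. \tag{A.2}$$
We work on the event (5) and, for Sec. 2.3, on the event (7). In both constructions $\nu(\mathcal C)\lesssim1$.

**Lemma A.1.** *With probability tending to one, for all $u\in\mathcal G_K$ and all polynomials $P$ of degree at most $J$,*
$$\|P(\widehat p)-P(p)\|_\infty\lesssim\eta\|P(p)\|,\qquad \|u+P(\widehat p)\|_\nu\asymp\|u\|+\|P(p)\| .$$

**Proof.** The range $I$ of $p$ is an interval of length at least $c_0$. Let $M=\max_I|P|$. Markov's polynomial inequality gives $\max_I|P^{(j)}|\le(CJ^2)^jM$. Hence $|P(p)|\ge M/2$ within distance $cJ^{-2/\min(\beta,1)}$ of a point where $|P(p)|=M$, and so $M\lesssim J^a\|P(p)\|$. Taylor's formula gives
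$$|P(\widehat p)-P(p)|\le(e^{C\rho J^2}-1)M,$$
which proves the first claim.

By **A2**, $\|u+P(p)\|\asymp\|u\|+\|P(p)\|$. Together with the first claim, this proves the second when $\nu$ is Lebesgue measure.

For the measure of Sec. 2.4, it remains to compare $\|\cdot\|_\nu$ with $\|\cdot\|$ on the nonrandom space $\mathcal E=\{u+P(p)\}$. At $\mathbf x\in Q$, the density of $\mathbb E\nu$ is $(n_0/n)f(\mathbf x)(1-\int_Qf)^{n_0-1}$ times the probability that $S_2,S_3,S_4$ each hit all $D$ small cubes in $Q$. These cubes have probability of order $1/n$, so the density is of order one.

On $\mathcal E$ we have $\|w\|_\infty^2\lesssim(K+J^{2a})\|w\|^2$. Therefore a basis $(w_j)$ that is orthonormal in $L^2(\mathbb E\nu)$ satisfies $\sum_jw_j^2\lesssim K+J^{2a}$. Let $\Gamma$ be its Gram matrix in $L^2(\nu)$. Changing one observation affects at most two cubes, so it changes $\Gamma$ by $O\{(K+J^{2a})/n\}$ in Frobenius norm. The Efron–Stein inequality gives $\mathbb E\|\Gamma-\mathbf I\|_F^2\lesssim(K+J^{2a})^2/n\to0$. □

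Let $g_K$ be the projection of $g$ on $\mathcal G_K$, so that $\|g-g_K\|_\infty\lesssim\tau$. Write $\Pi_S$ for the orthogonal projection on $S$ in $L^2(\nu)$.

**Lemma A.2.** *For a candidate $(G,l)$, put $u=g_K-G$ and $\psi=u+(\lambda-l)(p)$. Uniformly over candidates, for $S=V$ and $S=W$,*
$$\Big|\,|\Psi(G,l)|_S-\|\Pi_S\psi\|_\nu\Big|\le C\rho\|\psi\|_\nu+o_P(1)\|u\|+R_S,$$
*where $R_V=O_P(\sqrt J\tau)$ and $R_W=O_P(\tau)$.*

**Proof.** We condition on $S_0$ and, in Sec. 2.4, also on all covariates. Then $\nu$, $V$, $W$ and the event of Lemma A.1 are fixed. Assume that this event holds.

*Step 1: the mean.* We show that, for a function $\varpi=1+O(\rho)$,
$$\mathbb E\Psi(v;G,l)=\int v\,\varpi\psi\,d\nu+O(\tau)\|v\|_\nu,\qquad v\in V. \tag{A.3}$$

In Sec. 2.4, the variables $Z_1,\dots,Z_4$ are bounded and independent. The mean of $Z_1$ is $e=e(\mathbf x_Q)$, and the other means are $e+O(h_0^\beta)$. At the point $(e,e,e,e)$, the polynomial that defines $T_{j,Q}$ equals $e^j$ and has zero derivative in its last three arguments. It is affine in each argument, so $\mathbb ET_{j,Q}=e^j+O(h_0^{2\beta})$. Now (6) gives (A.3) with $\varpi=p/\widehat p$.

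In Sec. 2.3, $\mathbb EE_j(w)=\int wef/\widehat f$, and the operators $\mathcal K_t$ are uniformly bounded in sup norm. Put $e_t=e-\mathcal K_te$, so that $|e_t|\lesssim\min(t^\beta,\rho)$. Up to errors $O(\rho^2\rho_f)\|w\|$,
$$\mathbb EQ_{2,t}(w)=\int w(e^2-e_t^2),\qquad \mathbb EQ_{3,t}(w)=\int w\{e^3-e_{t'}^2(3e-2e_{t'})\}.$$
With $\varpi=pf/(\widehat p\widehat f)$, (6) and (A.2) give
$$\mathbb E\Psi_t(v)=\int v\,\varpi\psi+\int vB_t+O(\tau)\|v\|,\qquad B_t=\frac{F_2e_t^2+F_3e_{t'}^2(3e-2e_{t'})}{\widehat p}.$$
The part of the remainder that depends on $t$ is $O(\rho^2\rho_f)\|v\|$, which is smaller than $\tau\|v\|$ by a power of $n$. It may therefore be summed over the $O(\log n)$ blocks in (8). By Lemma A.1,
$$\|v_{\mathcal P}\|^2+\|v_0\|^2+\sum_k\|v_k\|^2\asymp\|v\|^2. \tag{A.4}$$
By (A.2), $|B_h|\lesssim h^{2\beta}+\rho(h_0h)^\beta\lesssim\tau$. This handles $v_{\mathcal P}+v_0$, and all of $v$ if $h=h_0$.

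Suppose that $h<h_0$. For large $n$ this forces $\beta<d/4$, so $F_2/\widehat p$ and $F_3/\widehat p$ have bounded $C^\beta$ norms. For $k\in(K_0,K]$ we have $2/k\le h\le t_k\le t_k'$. Fix all coordinates but one, and let that one range over a dyadic interval of length $2/k$. This segment lies in a single cube of side $t_k$. On it, each factor of $B_{t_k}$ is within $O(k^{-\beta})$ of a polynomial of degree less than $\beta$. Multiplying, $B_{t_k}$ differs from a polynomial of degree at most $4\lceil\beta\rceil$ by at most
$$Ck^{-\beta}\big(t_k^\beta+\rho\,t_k'^{\,\beta}+t_k'^{\,2\beta}\big)\lesssim(t_k/k)^\beta\le h^{2\beta}(kh)^{-\beta/4}.$$
The corresponding component of $v_k$ is orthogonal to such polynomials on the interval. Thus $|\int v_kB_{t_k}|\lesssim\tau(kh)^{-\beta/4}\|v_k\|$. Summing over $k$ proves (A.3).

*Step 2: variances.* The functional $\Psi$ is built from statistics that are linear in a weight $w$, where $w=v/\widehat p$ or $w=vF_j/\widehat p$. At $G=g_K$, the sums in (9) and the single sums in (8) have variance $O(\|w\|_\nu^2/n)$.

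Each term of $Q_{m,t}(w)$ is an $m$-sample $U$-statistic. Put $b=t$ if $m=2$ and $b=t'$ if $m=3$. The kernel vanishes unless all $m$ design points lie in one cube of side $b$. It is bounded by $Cb^{-d(m-1)}$ times either $|w|$ at the first point or the average of $|w|$ over that cube. Its conditional expectation given $j$ arguments therefore has second moment $O(b^{-d(j-1)}\|w\|^2)$. Hoeffding's decomposition gives
$$\operatorname{Var}Q_{m,t}(w)\lesssim\|w\|^2\sum_{j=1}^mn^{-j}b^{-d(j-1)}\lesssim\frac{\|w\|^2}{n^2t^d}.$$

To obtain uniformity in $l$, write
$$j!\,F_j=F^{(j)}(0)+\int_0^1F^{(j+1)}(z)\,1\{\widehat p>z\}\,dz,\qquad j\le3.$$
The coefficients are uniformly bounded, and the weights $v\,1\{\widehat p>z\}/\widehat p$ do not depend on $l$. Sum the variances over an orthonormal basis of a fixed subspace $S$ and apply Jensen's inequality. With a bar denoting centering, we obtain
$$\mathbb E\sup_l|\overline\Psi_t(g_K,l)|_S^2\lesssim\frac{\dim S}{n^2t^d}. \tag{A.5}$$
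For (9) the same argument gives the bound $\dim S/n$. This is $O(J\tau^2)$ for $V$ and $O(\tau^2)$ for $W$, because $\dim W\lesssim K$.

For (8), combine (A.4), (A.5) and the Cauchy–Schwarz inequality. The components $v_{\mathcal P}$ of the elements of $S$ span a space of dimension at most $\min(J+1,\dim S)$. Hence
$$\mathbb E\sup_l|\overline\Psi(g_K,l)|_S^2\lesssim\frac{\min(J,\dim S)+K_0}{n^2h^d}+\sum_k\frac{k}{n^2t_k^d}.$$
Since $3d/4>1$, the last sum is $O\{K/n+K_0/(n^2h^d)\}$. If $h=h_0$, then $K_0/(n^2h^d)\lesssim K/n\lesssim\tau^2$. Otherwise $h^{2\beta}\asymp\tau$ and $K_0\asymp h^{-\theta}$, so (3) gives
$$K_0/(n^2h^d)\asymp n^{-2}\tau^{-(d+\theta)/(2\beta)}\lesssim\tau^2 .$$
Finally, $J\lesssim n^{1/(2\gamma)}\lesssim1/h$, so $\min(J,\dim W)\lesssim K_0$. We again obtain $O(J\tau^2)$ for $V$ and $O(\tau^2)$ for $W$.

*Step 3: dependence on $G$.* The difference $A(v,u)=\Psi(v;G,l)-\Psi(v;g_K,l)$ is bilinear and does not involve $l$. Its variance is $O(\|vu\|_\nu^2/n)$. Let $(v_i)$ be a $\nu$-orthonormal basis of $V$, and let $(u_j)$ be a Lebesgue orthonormal basis of $\mathcal G_K$. Since $\sum_ju_j^2\lesssim K$,
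$$\sum_{i,j}\operatorname{Var}A(v_i,u_j)\lesssim(K+J)K/n\to0.$$
Thus $|\overline A(v,u)|\le o_P(1)\|v\|_\nu\|u\|$ for all $v$ and $u$. The three steps together prove the lemma. □

**Proof of Theorems 3.2.1 and 3.2.2.** At the candidate $(g_K,\lambda)$ we have $u=\psi=0$. By Lemma A.2 and the first minimization, $|\Psi(\widetilde g,\widetilde\lambda)|_V=O_P(\sqrt J\tau)$.

Put $\widetilde u=g_K-\widetilde g$, $\varphi=\lambda-\widetilde\lambda$ and $\widetilde\psi=\widetilde u+\varphi(p)$. Jackson's theorem gives a polynomial $P$ of degree at most $J$ with $\max_{[0,1]}|\varphi-P|\lesssim J^{-\gamma}\le\tau$. Let $\Delta=\|\widetilde u\|+\|P(p)\|$. By Lemma A.1,
$$\|\varphi(p)-P(\widehat p)\|_\infty\lesssim\tau+\eta\Delta. \tag{A.6}$$
Since $\widetilde u+P(\widehat p)\in V$, the same lemma gives
$$\|\Pi_V\widetilde\psi\|_\nu\ge c\Delta-C(\tau+\eta\Delta),\qquad \|\widetilde\psi\|_\nu\lesssim\Delta+\tau.$$
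Lemma A.2 now yields $\Delta\le O_P(\sqrt J\tau)+o_P(1)\Delta$, so $\Delta=O_P(\sqrt J\tau)$.

Because $\eta\sqrt J\to0$, the right side of (A.6) is $O_P(\tau)$. As $P(\widehat p)$ is orthogonal to $W$, it follows that $\|\Pi_W\varphi(p)\|_\nu=O_P(\tau)$. Also $\rho\|\varphi(p)\|_\nu=O_P(\tau)$. Lemma A.2 therefore gives, uniformly in $u\in\mathcal G_K$,
$$\Big|\,|\Psi(g_K-u,\widetilde\lambda)|_W-\|\Pi_Wu\|_\nu\Big|\le O_P(\tau)+o_P(1)\|u\|.$$
By Lemma A.1, $\|\Pi_Wu\|_\nu=\min_{v\in\mathcal P}\|u-v\|_\nu\gtrsim\|u\|$. Comparing the second minimizer with $u=0$ gives $\|\widehat g-g_K\|=O_P(\tau)$. The theorems follow because $\|\widehat g-g\|^2=\sum_\alpha\|\widehat g_\alpha-g_\alpha\|^2$. □

For the lower bound we first construct the error law.

**Lemma A.3.** *Let $k_0(y)=1/(\pi\cosh y)$. For small fixed $\vartheta>0$, define*
$$q(y,z)=\sum_{j\ge0}(-2\vartheta)^jk_0^{(j)}(y)\frac{z^{2j+1}}{(2j+1)!},\qquad 0\le z\le1 .$$

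*(a) $\partial_zq$ is the density of a pair $(\epsilon,U)$, where $U$ is uniform and $\mathbb E(\epsilon\mid U\le z)=\vartheta z^2/3$. Moreover $q\ge zk_0/2$, and each partial derivative of $q$ is bounded by a multiple of $k_0$.*

*(b) Fix an integer $M\ge1$ and let $z\in[1/4,3/4]$. Let $\zeta$ be a random variable with $|\zeta|\lesssim\sqrt\tau$ whose moments up to order $2M+1$ are those of $N(0,\sigma^2)$. Then, as $\tau\to0$,*
$$|\mathbb Eq(y,z+\zeta)-q(y-\vartheta\sigma^2,z)|\lesssim\tau^{M+1}k_0(y).$$

**Proof.** Cauchy's estimate on discs of radius one gives $|k_0^{(j)}|\le C\,j!\,k_0$. Hence the series can be differentiated termwise, and each derivative is $O(k_0)$. For small $\vartheta$ we have $\partial_zq\ge k_0/2$. Termwise integration gives $\int\partial_zq\,dy=1$ and $\int y\,\partial_zq\,dy=\vartheta z^2$. This proves (a).

The function $q$ solves the heat equation $\tfrac12\partial_z^2q=-\vartheta\,\partial_yq$. Taylor's formula in $z$ therefore gives
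$$\mathbb Eq(y,z+\zeta)=\sum_{j=0}^M\frac{(-\vartheta\sigma^2)^j}{j!}\partial_y^jq(y,z)+O(\tau^{M+1}k_0).$$
The sum is the Taylor polynomial of $q(y-\vartheta\sigma^2,z)$, and $\sigma^2\lesssim\tau$. This proves (b). □

**Proof of Theorem 3.2.3.** Take $f\equiv1$ and the law of Lemma A.3. Subtracting $\vartheta/3$ centers $\epsilon$ and only changes $\mu$. If $Y=m(\mathbf X)+\epsilon$, then given $\mathbf X=\mathbf x$ an observation has density $q(y-m(\mathbf x),p(\mathbf x))$ on $\{\delta=1\}$ and mass $1-p(\mathbf x)$ on $\{\delta=0\}$. We first treat the second exponent in (3).

*Step 1: the family.* In this proof, put
$$h=n^{-2/(4\beta+d+\theta)},\qquad \tau=c_1h^{2\beta},$$
with $c_1$ small. Fix $M$ so that $n\tau^{2M+2}\to0$.

Let $\chi$ be smooth, supported in $[-3/4,3/4]$, equal to one on $[-1/4,1/4]$, and such that $\sum_{i\in\mathbb Z}\chi^2(\cdot-i)=1$. Let $\xi_{\mathbf i}$, $\mathbf i\in\mathbb Z^d$, be independent with the Gauss–Hermite law on $M+1$ points, which has the $N(0,1)$ moments up to order $2M+1$. The bounded random field
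$$\zeta(\mathbf x)=\sum_{\mathbf i}\xi_{\mathbf i}\prod_{\alpha=1}^d\chi(x_\alpha/h-i_\alpha)$$
has these same moments at every $\mathbf x$.

For $s<\infty$, let $K=\lfloor h^{-\theta}/2\rfloor$ and divide $[1/2,1]$ into $K$ intervals of length $H\ge h$. Let $b_j$ be a fixed nonzero smooth bump, rescaled to have support inside the $j$th interval. Put
$$p_0=\tfrac14+\tfrac16\{x_2+x_1(1+x_2^2)\}.$$
For $s=\infty$, take $K=H=1$, $b_1(x_1)=(1+x_1)^{1/2}$ and $p_0=(1+x_2+x_1^2)/4$.

With independent copies $\zeta_j$ of $\zeta$, define for $\omega\in\{0,1\}^K$
$$m_\omega=\vartheta\tau\sum_j\omega_jb_j^2(x_1),\qquad p=p_0+\sqrt\tau\sum_j(1-\omega_j)b_j(x_1)\zeta_j(\mathbf x).$$
We have $\sqrt\tau h^{-\beta}\lesssim1$ and, for finite $s$, $\tau H^{-s}\lesssim1$. So for large $n$, every realization satisfies **D1** to **D4** and **A1**.

*Step 2: **A2** for $s<\infty$.* Let $\varepsilon=\|G+\varphi(p)\|$. On the box $\{x_1\le1/2\}$ we have $p=p_0$, and
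$$\partial_1\partial_2\log(\partial_1p_0/\partial_2p_0)=-2(1+2x_1x_2)^{-2}\neq0.$$
After rescaling, Proposition 2.1.1 applies on this box. If $c_*$ is the mean of $G_1$ on $[0,1/2]$, it gives
$$\|G_1-c_*\|_{L^2[0,1/2]}+\sum_{\alpha\ge2}\|G_\alpha\|+\|\varphi(p_0)+c_*\|_{L^2\{x_1\le1/2\}}\lesssim\varepsilon .$$
On this box, $x_2+x_1(1+x_2^2)$ has a density that is bounded below on $[1/4,3/2]$. If $I_0$ is the corresponding interval of values of $p_0$, then $\|\varphi+c_*\|_{L^2(I_0)}\lesssim\varepsilon$.

Let $B$ be the set of $(x_2,\dots,x_d)$ with $x_2\le1/4$ and with every $x_\alpha/h$ within $1/4$ of an integer. Its measure is bounded below. Fix $x_1>1/2$. On $B$, the difference $p-p_0$ takes at most $(M+1)^2$ values, all $O(\sqrt\tau)$, and $x_2+x_1(1+x_2^2)\in[1/2,21/16]$. Hence $p\in I_0$ on $B$. Since $\partial_2p_0\ge1/6$, a change of variable for each of these values gives $\int_B\{\varphi(p)+c_*\}^2\lesssim\varepsilon^2$. Now square the identity
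$$G_1-c_*=\{G+\varphi(p)\}-\sum_{\alpha\ge2}G_\alpha-\{\varphi(p)+c_*\}$$
and integrate over $[1/2,1]\times B$. This gives $\|G_1-c_*\|_{L^2[1/2,1]}\lesssim\varepsilon$. As $G_1$ is centered, $\|G\|\lesssim\varepsilon$.

*Step 3: **A2** for $s=\infty$.* Where every $x_\alpha/h$ is within $1/4$ of an integer, $\zeta_1$ takes at most $M+1$ values. So on a set $B$ of measure at least some $c_2>0$, $p$ equals $p_*=p_0+z\sqrt\tau\,b_1$ for one bounded constant $z$.

Use the coordinates $(x_1,p_*,x_3,\dots,x_d)$, whose Jacobian is constant. If $G$ has a unit vector of slopes $(a_\alpha)$, then on $B$
$$G+\varphi(p)=a_1x_1-a_2x_1^2+\sum_{\alpha\ge3}a_\alpha x_\alpha+\varphi_*(p_*)+O(\sqrt\tau)$$
for some function $\varphi_*$. The polynomial on the right is nonconstant. By compactness, the set where it is within $t$ of a given constant has measure tending to zero with $t$, uniformly in the slopes and the constant. By Fubini's theorem there is a fixed $t>0$ such that, for large $n$, $|G+\varphi(p)|\ge t/2$ on a set of measure at least $c_2/2$. This proves **A2**.

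*Step 4: neighboring hypotheses are close.* Fix $j$, the other coordinates of $\omega$, and the other fields. Let $P_1$ be the law of one observation when $\omega_j=1$. When $\omega_j=0$, let $1+D_\xi$ be its density with respect to $P_1$, where $\xi$ denotes the coefficients of $\zeta_j$. The function $D_\xi$ vanishes outside a strip of width $H$. By Lemma A.3,
$$|D_\xi|\lesssim\sqrt\tau,\qquad |\mathbb E_\xi D_\xi|\lesssim\tau^{M+1}.$$
Let $\xi'$ be an independent copy of $\xi$. The chi-square divergence $\mathcal D$ of the $n$-sample mixture from $P_1^n$ satisfies
$$1+\mathcal D=\mathbb E\Big(1+\int D_\xi D_{\xi'}dP_1\Big)^n\le\mathbb E\exp\Big(n\sum_QN_Q\Big),\qquad N_Q=\int_{\mathbf x\in Q}D_\xi D_{\xi'}dP_1 .$$
The sum is over the $O(H/h^d)$ grid cubes of side $h$ that meet the strip. We have $|N_Q|\lesssim\tau h^d$ and $\mathbb EN_Q\lesssim\tau^{2M+2}h^d$.

Each $N_Q$ depends only on the coefficients at the vertices of $Q$. The cubes thus split into $2^d$ classes, within each of which these variables are independent. Hölder's inequality and Hoeffding's lemma give
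$$1+\mathcal D\le\exp\big(Cn\tau^{2M+2}+Cn^2\tau^2h^dH\big)\le\exp\{o(1)+C'c_1^2\}.$$
For small $c_1$ the total variation distance is at most $1/2$. By convexity, this remains true after averaging over the other fields.

*Step 5: conclusion.* We use Assouad's argument. Draw $\omega$ uniformly. By Step 4, any estimator of $\omega$ errs in each coordinate with probability at least $1/4$. It therefore errs in at least $K/8$ coordinates with probability at least $1/7$.

If $\omega$ and $\omega'$ differ in $r$ coordinates, the centered versions of $m_\omega$ and $m_{\omega'}$ are at distance at least $c\tau\sqrt{r/K}$. For finite $s$ this holds because their difference is supported in $[1/2,1]$, so centering removes at most half of its squared norm. For $s=\infty$ it is immediate. Taking the $\omega$ nearest to $\widehat g_1$ gives the lower bound of order $\tau\asymp n^{-4\beta/(4\beta+d+\theta)}$.

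For the first exponent in (3), keep $p=p_0$ and use the same functions $m_\omega$ with $H\asymp n^{-1/(2s+1)}$ and $\tau=c_1n^{-s/(2s+1)}$. Neighboring laws now have density ratio $1+O(\tau)$ on one strip and $1$ elsewhere. Hence $1+\mathcal D\le\exp(CnH\tau^2)\le\exp(C'c_1^2)$, and Step 5 applies again. The larger of the two bounds is of order $n^{-\kappa}$. □
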